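\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\Pool}{\mathrm{Pool}}

\begin{document}

\title{On the possible rates of sample compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
David, Moran and Yehudayoff proved a dichotomy for multiclass categorization:
samples of size $m$ either cannot be compressed below $\Omega(m)$,
or can be compressed, by boosting, to size roughly $\log m$.
Later work showed that the logarithm is needed in the worst case.
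We study which rates an individual class can have,
and find rigid laws that hold for every class.
\begin{itemize}
\item A trichotomy. The optimal compression size is
$\Theta(m)$, or $\Theta(\log m)$, or $O(\log m/\log\log m)$.
\item A sharp threshold. If for a single $n$ the samples of size $n$ compress to size
$\log_2 n-2\log_2\log_2 n-4$, then the class is in the third case,
and boosting loses an unbounded factor on it. Size $\log_2(n+1)$ does not suffice.
\item Quantization. For list compression with finite lists, the optimal size is either exactly $m$,
or $(\tau+o(1))\log_2 m$ for an \emph{integer} $\tau$. Every integer $\tau\geq 0$ occurs.
\item No gap above constant size. Every regular rate up to
$\mathrm{poly}(\log\log m)$ occurs, and so do infinitely many polylogarithmic rates.
\end{itemize}
The main tool is an embedding theorem of Erd\H{o}s--Stone type.
It shows that a large sample that is hard to compress contains small samples
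that behave like random tournaments.
\end{abstract}

\section{Introduction}

For a hypothesis class $\hh$, let $k_\hh(m)$ be the smallest size to which
all realizable samples of size $m$ can be compressed, in the sense of
Littlestone and Warmuth~\cite{LW86}.
This work asks {\it which functions can be the compression rate of a class.}

David, Moran and Yehudayoff~\cite{DMY} discovered the first restriction.
For an arbitrary label set, either $k_\hh(m)=\Omega(m)$ and $\hh$ is not learnable,
or $\hh$ is learnable and boosting~\cite{Freund} gives $k_\hh(m)=O(\log m\log\log m)$.
They compared this to the Sauer--Shelah dichotomy for growth functions,
and asked whether the rate of a learnable class is in fact bounded,
as it is for binary labels~\cite{MY}.
Pabbaraju~\cite{Pab24}, building on~\cite{AHHM}, showed that it need not be.
He later showed that the worst rate among classes of DS dimension $d$ is
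$\Theta(d\log m)$~\cite{Pab26a,Pab26b}.

These results locate the two ends of the learnable range.
One might expect every reasonable rate between them to occur. This turns out to be false.
Throughout, logarithms are to base $2$. The definitions appear in Section~\ref{sec:prel}.

\paragraph{Sample compression schemes (Section~\ref{sec:tri}).}
We prove that there is a second gap.
A learnable class satisfies either
$$\log m-2\log\log m-4<k_\hh(m)\leq O(\log m)\qquad\text{for all } m\geq 2,$$
or $k_\hh(m)=O(\log m/\log\log m)$.
So no class has rate $0.99\log m$, or $\log m/\log\log\log m$,
and no class alternates between logarithmic and sublogarithmic behaviour.
As in the Sauer--Shelah lemma, a small saving at one sample size
forces a large saving at all large sizes.
The threshold is the same for all classes, whatever their dimension or label set.

\paragraph{List compression (Section~\ref{sec:list}).}
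In list compression the reconstruction returns a finite list of labels for each point.
This notion was introduced on the way to the characterization of multiclass
learnability~\cite{BCDMY}, and was studied further in~\cite{CP,HMW}.
Here we determine all the possible leading terms.
Either nothing can be compressed at all, or the optimal size is $(\tau+o(1))\log m$,
where $\tau=\tau(\hh)$ is an integer. In particular the leading constant exists.
A scheme of size $2.99\log m$, for example, can always be improved to size $(2+o(1))\log m$.

\paragraph{Which rates occur (Section~\ref{sec:examples}).}
We complement these restrictions with constructions.

(i)~Every integer $\tau$ occurs, and the threshold of the trichotomy is tight up to
an additive $O(\log\log m)$.

(ii)~There is a sublogarithmic rate that is $\Omega(\sqrt{\log m/\log\log m})$,
and an infinite hierarchy of smaller polylogarithmic rates.

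(iii)~Every sufficiently slow and regular function is a rate, up to constant factors.
Examples are $(\log\log m)^a$ for every $a>0$, $\log^* m$, and the inverse Ackermann function.

\paragraph{Evasive sets.}
Both main theorems follow one plan.
Take a scheme that works for samples of one fixed size $n$.
Given a much larger sample $S$, keep a subset $T$, apply the reconstruction map
to \emph{all} short sequences from $T$, and combine the results.
If this fails for every small $T$, we call $S$ evasive.
We show that an evasive set contains $n$ examples that defeat the original scheme.
A fixed point argument and an entropy estimate show that the relation
``this example is missed by the hypotheses built from that one'' is quasirandom,
so a random tournament can be planted in it.
If $T$ may have more than $\tau\log m$ examples, the relation holds in both directions
on more than a $1-1/\tau$ fraction of the pairs.
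The Erd\H{o}s--Stone theorem then lets us plant $\tau+1$ tournaments
that do not help each other. This is where the integers come from.

Several ingredients are borrowed.
Voting over a pool of hypotheses that is specified by the kept examples is
a step in the scheme of Cai et al.~\cite{Cai}, and rests on the weighted majority algorithm~\cite{LW94}.
The conditioning in Appendix~\ref{app:kernel} is correlation rounding~\cite{RT}.
The truncation in Appendix~\ref{app:count} follows the densification method of
Conlon, Fox and Zhao~\cite{CFZ}.
That random tournaments have no small dominating sets is due to Erd\H{o}s~\cite{Erdos}.

\section{Preliminaries}\label{sec:prel}

\subsubsection*{Compression schemes}

A hypothesis class is a set $\hh\subseteq\Y^\X$, where $\X$ and $\Y$ are arbitrary.
A sample is a finite sequence of examples $(x,y)\in\X\times\Y$.
It is \emph{realizable} if some $h\in\hh$ is consistent with it.
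When convenient, we identify a sample with its set of examples.

We use the definition of~\cite{DMY}.
A compression map sends a sample $S$ to a pair $(S',b)$,
where $S'$ is a sub-sample and $b$ is a binary string.
A reconstruction map $\rho$ sends such pairs to functions $\X\to\Y$.
We let $k_\hh(m)$ be the least $k$ for which there are such maps with the following property:
for every realizable $S$ of size at most $m$, we have $|S'|+|b|\leq k$
and $\rho(S',b)$ is consistent with $S$.
Note that $k_\hh(m)\leq m$.
The maps may depend on $m$, which only strengthens lower bounds.
Each of our upper bounds uses one reconstruction map for all large $m$.
By~\cite{DMY}, $\hh$ is learnable if and only if $k_\hh(m)=o(m)$.

In a \emph{list compression scheme}, $\rho(S')$ assigns to each $x$ a set of at most $L$ labels,
and we require $y\in\rho(S')(x)$ for all $(x,y)\in S$.
We let $\lambda_\hh(m)$ be the least $k$ such that, for some finite $L$,
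such a scheme keeps at most $k$ examples from every realizable sample of size at most $m$.
Side information can be absorbed into the lists, so $\lambda_\hh(m)\leq k_\hh(m)$.

\subsubsection*{Digraphs}

Digraphs are finite and have no loops.
A digraph is \emph{oriented} if it has no pair of opposite arcs.
The set of \emph{common parents} of a vertex set $U$ is
$$P(U)=\{v\notin U : v\to u\text{ for all }u\in U\}.$$
The \emph{blocking number} $\bl(G)$ is the least size of a set $U$ with $P(U)=\emptyset$.
For a tournament, this is the domination number.
A \emph{$q$-tournament} is a digraph whose vertices are split into $q$ parts,
so that each part induces a tournament and vertices in different parts are joined in both directions.
For $n\geq2$ put
$$\beta_q(n)=q\,(\log n-2\log\log n-2\log q-4).$$
The following variant of Erd\H{o}s's bound~\cite{Erdos} is proved in Appendix~\ref{app:erdos}.

\begin{lemma}\label{l:erdos}
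If $c$ is an integer and $0\leq c\leq\beta_q(n)$, then there is a $q$-tournament on
$q\lfloor n/q\rfloor$ vertices with
$$\sum_{U:\,|U|\leq c}2^{c+1-|U|}\,(4/5)^{|P(U)|}\leq\frac12 .$$
In particular, its blocking number is larger than $c$.
\end{lemma}

\subsubsection*{Evasive sets}

Let $S$ be a finite set. A \emph{rule of arity $u$} is a map $R$ from $S^u$ to subsets of $S$.
A \emph{$c$-system} on $S$ is a family of rules of arities $0,\ldots,c$,
with at most $2^{c+1-u}$ rules of arity $u$.

A system is \emph{$(j,\theta)$-evasive} if for every $T\subseteq S$ with $|T|\leq j$
there is a distribution $p_T$ on $S$ such that
$$p_T(R(z))\leq\theta\qquad\text{for every rule $R$, of arity $u$ say, and every } z\in T^u .$$
A sequence $(z_1,\ldots,z_n)$ in $S$ \emph{refutes} the system if for every $U\subseteq[n]$
and every rule $R$ of arity $|U|$, some $z_v$ lies outside $R(z_U)$.
Here $z_U$ is the subsequence indexed by $U$.

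The example to keep in mind is the following.
Let $\rho$ be a reconstruction map that witnesses $k_\hh(n)=c$, and let $S$ be realizable.
Each $u$ and each string $b$ with $u+|b|\leq c$ give the rule
$$R(z)=\{(x,y)\in S:\rho(z,b)(x)=y\}.$$
We call this the \emph{system of $\rho$} on $S$.
Every sequence in $S$ is realizable, so \emph{no sequence of length at most $n$ refutes it}.
The same holds if $\rho$ witnesses $\lambda_\hh(n)=c$,
with the rules $R(z)=\{(x,y)\in S: y\in\rho(z)(x)\}$.

\section{Sample compression schemes}\label{sec:tri}

Subsection~\ref{s:statement} states the trichotomy.
Subsection~\ref{s:vote} describes the compression scheme behind it,
and Subsection~\ref{s:proof} completes the proof.

\subsection{A trichotomy}\label{s:statement}

\begin{theorem}[Trichotomy]\label{t:tri}
Every hypothesis class $\hh$ satisfies exactly one of the following.
\begin{enumerate}
\item $k_\hh(m)=\Theta(m)$.
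\item $k_\hh(m)=O(\log m)$, and $k_\hh(m)>\log m-2\log\log m-4$ for every $m\geq2$.
\item $k_\hh(m)=O(\log m/\log\log m)$.
\end{enumerate}
\end{theorem}

The new part is the following local-to-global statement.

\begin{theorem}[One sample size suffices]\label{t:gap}
If $k_\hh(n)\leq\log n-2\log\log n-4$ for some $n\geq2$, then
$k_\hh(m)=O(\log m/\log\log m)$, where the constant depends only on $n$.
\end{theorem}

It rests on the next lemma, which is proved in Appendices~\ref{app:kernel}--\ref{app:first}.

\begin{lemma}[Planting a tournament]\label{l:first}
Let $0\leq c\leq\beta_1(n)$. There are $A$ and $m_0$, depending only on $n$,
such that the following holds for $m\geq m_0$ and $j=\lceil A\log m/\log\log m\rceil$.
Every $(j,3/4)$-evasive $c$-system on a set of size at most $m$
is refuted by a sequence of length $n$.
\end{lemma}

\subsection{Compressing by a vote}\label{s:vote}

Fix a reconstruction map $\rho$ and an integer $c$.
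For a finite set $T$ of examples, let $\Pool(T)$ be the set of all hypotheses $\rho(z,b)$,
where $z$ is a sequence in $T$ and $|z|+|b|\leq c$. Then
$$|\Pool(T)|\leq\sum_{u\leq c}|T|^u2^{c+1-u}\leq2(|T|+2)^c .$$
Call $T\subseteq S$ \emph{good} for $S$ if there is a distribution on $\Pool(T)$
that errs on each example of $S$ with probability at most $1/4$.

\begin{lemma}[cf.~\cite{LW94,Cai}]\label{l:vote}
There is a reconstruction map, depending only on $\rho$ and $c$,
under which every sample that has a good set of size at most $j$
compresses to size $O(1+j+c\log(j+2))$.
\end{lemma}

\begin{proof}
Let $T$ be good for $S$. We build a list $Q$ of examples from $S$, starting with the empty list.
Give $h\in\Pool(T)$ the weight $2^{-e}$, where $e$ is its number of errors on $Q$.
As long as some example of $S$ is labelled correctly by at most half of the total weight,
append it to $Q$.

Each step multiplies the total weight by at most $3/4$.
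Since $T$ is good, after $a$ steps some member of the pool has made at most $a/4$ errors.
So $2^{-a/4}\leq(3/4)^a|\Pool(T)|$, and the process stops after $a\leq7\log|\Pool(T)|$ steps.
At this point the weighted majority vote is consistent with $S$.

Keep one occurrence of each example in $T$ or in $Q$.
For each kept example, write one bit for its membership in $T$, and its multiplicity in $Q$ in unary.
This determines the vote and has size $O(j+a)$.
\end{proof}

\subsection{Proof of the trichotomy}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
Let $\rho$ witness $k_\hh(n)=c$, and take $m$ and $j$ as in Lemma~\ref{l:first}.
Let $S$ be a realizable sample of size at most $m$,
and suppose that no set of size at most $j$ is good for $S$.
By the minimax theorem, for every such set $T$ there is a distribution $p_T$ on $S$
under which every member of $\Pool(T)$ errs with probability more than $1/4$.
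So the system of $\rho$ on $S$ is $(j,3/4)$-evasive.
By Lemma~\ref{l:first} it is refuted by a sequence of length $n$, which is impossible.
Hence $S$ has a good set of size at most $j$, and Lemma~\ref{l:vote} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tri}]
The three cases exclude each other.
In view of Theorem~\ref{t:gap}, it remains to show that $\liminf k_\hh(n)/n=0$
implies $k_\hh(m)=O(\log m)$. This is known~\cite{DMY,Pab26a}, and we recall the argument.

Choose $n$ such that $c=k_\hh(n)$ satisfies $2^{c+1}\binom{n}{\leq c}(7/8)^{n-c}<1$,
and let $\rho$ be a witness.
Let $S$ be realizable of size at most $m$, and let $p$ be a distribution on $S$.
Compress $n$ independent draws from $p$.
By a union bound over the kept indices and the side information,
with positive probability the reconstructed hypothesis has error at most $1/8$ under $p$.
By the minimax theorem, some distribution on $\Pool(S)$ errs on each example of $S$
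with probability at most $1/8$.
By Hoeffding's inequality, there is a list of $O(\log m)$ members of $\Pool(S)$,
at most a quarter of which err on any one example.
The examples that define them form a good set of size $O(c\log m)$.
Now apply Lemma~\ref{l:vote}.
\end{proof}

\begin{remark}
The only property of $\hh$ that we used is that every sequence of examples
from a realizable sample is realizable.
So both theorems also hold for partial concept classes~\cite{AHHM}.
They hold for agnostic compression as well, since under the zero/one loss
it has the same optimal size~\cite{DMY}.
\end{remark}

\section{List compression}\label{sec:list}

With lists, the hypotheses in the pool can be combined by a union instead of a vote.
This lets us determine the leading constant.

\begin{theorem}[Quantization]\label{t:list}
For every hypothesis class $\hh$, either $\lambda_\hh(m)=m$ for all $m$,
or there is an integer $\tau\geq0$ such that
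$$\lambda_\hh(m)=(\tau+o(1))\log m .$$
If $\tau\geq1$ then $\lambda_\hh(m)>\beta_\tau(m)$ for every $m\geq2$.
If $\tau=0$ then $\lambda_\hh(m)=O(\log m/\log\log m)$.
\end{theorem}

We need a second embedding lemma, which is proved in Appendix~\ref{app:second}.

\begin{lemma}[Planting $\tau+1$ tournaments]\label{l:second}
Let $\tau\geq1$ be an integer and let $\eps>0$.
Assume that $0\leq c\leq\beta_{\tau+1}(n)$, or that $0\leq c<n=\tau+1$.
Then the following holds for all sufficiently large $m$ and $j=\lceil(\tau+\eps)\log m\rceil$.
Every $(j,0)$-evasive $c$-system on a set of size at most $m$
is refuted by a sequence of length at most $n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:list}]
Let $\rho$ witness $\lambda_\hh(n)=c$, with lists of size $L$.
Let $S$ be realizable, and suppose that the system of $\rho$ on $S$ is not $(j,0)$-evasive.
Then there is $T\subseteq S$ of size at most $j$ such that the sets $R(z)$,
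over all sequences $z$ in $T$ of length at most $c$, cover $S$.
Indeed, if they miss an example, then the point mass on it can serve as $p_T$.
So we may keep $T$ and reconstruct the union of the lists $\rho(z)(x)$,
which has size at most $L(j+1)^c$.
No sequence of length at most $n$ refutes the system of $\rho$,
so Lemmas~\ref{l:first} and~\ref{l:second} give the following for every $n\geq2$.
\begin{itemize}
\item[(a)] If $\lambda_\hh(n)<n$, then $\lambda_\hh(m)\leq(n-1+o(1))\log m$.
\item[(b)] If $\lambda_\hh(n)\leq\beta_q(n)$ and $q\geq2$, then $\lambda_\hh(m)\leq(q-1+o(1))\log m$.
\item[(c)] If $\lambda_\hh(n)\leq\beta_1(n)$, then $\lambda_\hh(m)=O(\log m/\log\log m)$.
\end{itemize}

Assume that $\lambda_\hh(n)<n$ for some $n$.
If $n=1$ then one list function covers all realizable examples, and $\lambda_\hh$ is identically zero.
Otherwise, by (a), there is a least integer $\tau\geq0$ with $\lambda_\hh(m)\leq(\tau+o(1))\log m$.
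If $\tau\geq1$ then (b), (c) and the minimality of $\tau$ give
$\lambda_\hh(m)>\beta_\tau(m)=(\tau-o(1))\log m$ for all $m\geq2$.
If $\tau=0$ then (c) applies to every large $n$.
\end{proof}

\begin{remark}
The lists in the upper bound have size polylogarithmic in $m$,
while the lower bound holds for lists of any finite size.
\end{remark}

\section{Which rates occur}\label{sec:examples}

In Subsection~\ref{s:digraphs} we turn digraphs into classes whose rate can be computed exactly.
Subsections~\ref{s:log} and~\ref{s:sublog} apply this to logarithmic and to sublogarithmic rates.

\subsection{From digraphs to classes}\label{s:digraphs}

In the following construction each point displays the labels of some other points.
This is a familiar device from secret sharing.
A related use of it, for proper compression, appears in~\cite{HS}.

\begin{lemma}\label{l:class}
For every countable nonempty family $\G$ of nonempty digraphs, there is a countable class $\hh$
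such that for all $m\geq1$,
$$k_\hh(m)=\lambda_\hh(m)=\max\{\bl(G[W]) : G\in\G,\ W\subseteq V(G),\ |W|\leq m\}.$$
\end{lemma}

\begin{proof}
For $G\in\G$, a map $s:V(G)\to\mathbb{N}$ and a vertex $u$, define the point
$$x_{G,s,u}=\bigl(G,\ u,\ s|_{\{v\,:\,v\neq u,\ v\not\to u\}}\bigr).$$
The domain consists of all these points.
The hypothesis $h_{G,s}$ gives the label $s(u)$ to $x_{G,s,u}$ for each $u$,
and gives the label $(G,s)$ to every other point.

For the upper bound, consider a sample labelled by $h_{G,s}$.
If the label $(G,s)$ appears, keep one example with this label.
Otherwise the sample consists of the examples $(x_{G,s,u},s(u))$ for $u$ in some set $W$.
Keep those indexed by a smallest set $U\subseteq W$ that has no common parent in $W$.
Every $v\in W$ lies in $U$ or satisfies $v\not\to u$ for some $u\in U$.
In both cases $s(v)$ can be read from the kept examples.

For the lower bound, fix $G$, $W$ and a list scheme with lists of size $L$.
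Choose the values of $s$ independently and uniformly from $[M]$, and consider the sample indexed by $W$.
Every $U\subseteq W$ with $|U|<\bl(G[W])$ has a common parent $v\in W$.
The value $s(v)$ is independent of the examples indexed by $U$ together with the point $x_{G,s,v}$.
So the list reconstructed from these examples contains it with probability at most $L/M$.
If $M>2^{|W|}L$, then some $s$ defeats all these sets $U$.
\end{proof}

\subsection{Logarithmic rates}\label{s:log}

An oriented graph $G$ on $m$ vertices has a vertex with at most $(m-1)/2$ parents.
Choosing it and continuing among its parents shows that
\begin{equation}\label{e:halving}
\bl(G)\leq\log(m+1).
\end{equation}

\begin{theorem}\label{t:integers}
For every integer $\tau\geq1$ there is a class $\hh$ such that for all $m\geq2$,
$$\beta_\tau(m)<\lambda_\hh(m)=k_\hh(m)\leq\tau\log(m+1).$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:class} to the family of all $\tau$-tournaments.
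The lower bound is Lemma~\ref{l:erdos}.
The upper bound follows by applying~\eqref{e:halving} to each part.
\end{proof}

The case $\tau=1$ shows that the threshold in Theorem~\ref{t:gap} cannot be raised to $\log(n+1)$.

\subsection{Sublogarithmic rates}\label{s:sublog}

Slower rates come from digraphs that have a large blocking number and no short directed cycles.
Such digraphs were shown to exist by Anbalagan et al.~\cite{AHLNVW},
using additive number theory and powers of digraphs.
We need bounds on their size, so we give a direct construction.

\begin{lemma}\label{l:girth}
Let $r\geq2$, and let $\G_r$ be the family of digraphs with no directed cycle of length at most $r$.
\begin{enumerate}
\item Every $G\in\G_r$ on at most $m$ vertices has $\bl(G)\leq1+(\log(m+1))^{1/\lfloor r/2\rfloor}$.
\item For every integer $g\geq2$ there is $G\in\G_r$ with $\bl(G)>g$ and
$$\log|V(G)|\leq2(r+2)g^{r-1}\log g\leq g^{3r}.$$
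\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, put $a=\lfloor r/2\rfloor$ and $g=\bl(G)-1$, and assume $g\geq1$.
Let $G'$ have an arc from $v$ to $u$ when $G$ has a walk of length exactly $a$ from $v$ to $u$.
Then $G'$ is an oriented graph.
Any $g$ vertices have a common parent in $G$, so any $g^a$ vertices have one in $G'$.
By~\eqref{e:halving}, $g^a\leq\log(m+1)$.

For the second item, the vertices are the tuples $v=(N_0(v),\ldots,N_{r-1}(v))$
of subsets of $[g^{r+1}]$ with $|N_0(v)|=1$ and $|N_i(v)|\leq g^i$.
There are at most $(g^{r+1}+1)^{2g^{r-1}}$ of them.
Put $v\to u$ if $N_i(u)\subseteq N_{i+1}(v)$ for all $i\leq r-2$,
and $N_0(v)$ is disjoint from all the sets $N_i(u)$.
A closed walk $v\to u\to\cdots\to v$ of length $i\leq r$ would give $N_0(v)\subseteq N_{i-1}(u)$,
which is excluded.
Given a set $U$ of at most $g$ vertices, let $N_{i+1}(v)=\bigcup_{u\in U}N_i(u)$.
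The sets $N_i(u)$ with $u\in U$ cover at most $g+\cdots+g^r<g^{r+1}$ elements,
so $N_0(v)$ can be chosen outside them. Then $v$ is a common parent of $U$.
\end{proof}

\begin{theorem}\label{t:slow}
The following rates occur.
\begin{enumerate}
\item For every $r\geq3$ there is a class $\hh$ in the third case of Theorem~\ref{t:tri} with
$$\Omega\bigl((\log m/\log\log m)^{1/(r-1)}\bigr)\leq k_\hh(m)
\leq O\bigl((\log m)^{1/\lfloor r/2\rfloor}\bigr).$$
\item Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing, with $f(2u)\leq Cf(u)$ for some constant $C$.
Then there is a class $\hh$ with $k_\hh(m)=\Theta(f(\log\log m))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds in the first item follow from Lemmas~\ref{l:class} and~\ref{l:girth}, applied to $\G_r$.
For $r\geq4$ they place the class in the third case.
For $r=3$ we use a result of Caccetta and H\"aggkvist~\cite{CH}:
every $m$-vertex member of $\G_3$ has a vertex of in-degree less than $0.39m$.
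As in~\eqref{e:halving}, this gives $k_\hh(m)\leq1+\frac34\log m$, and Theorem~\ref{t:gap} applies.

For the second item put $a=\log C$, so that $f(yw)\leq Cy^af(w)$ for all $y,w\geq1$.
For an integer $u$ let $g_u=\lceil f(u)\rceil+1$ and $r_u=\lfloor u/(3\log g_u)\rfloor$.
Since $f$ grows at most polynomially, $r_u\geq\max\{2,u/(6\log g_u)\}$ for all large $u$.
For such $u$, take the digraph of Lemma~\ref{l:girth} with parameters $r_u$ and $g_u$.
Let $G_u$ be a minimal induced subgraph of it with blocking number at least $g_u$.
Deleting a vertex lowers the blocking number by at most one,
so every induced subgraph of $G_u$ has blocking number at most $g_u$.
Also $\log\log|V(G_u)|\leq u$.

Apply Lemma~\ref{l:class} to the digraphs $G_u$, and let $w=\log\log m$ be large.
The digraph $G_{\lfloor w\rfloor}$ gives $k_\hh(m)\geq f(w)/C$.
For the upper bound, consider an induced subgraph of $G_u$ on at most $m$ vertices, and put $y=u/w$.
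If $y\leq36$, its blocking number is at most $g_u=O(f(w))$.
If $y>36$, we use Lemma~\ref{l:girth} with $\log(m+1)\leq2^{2w}$ and $\lfloor r_u/2\rfloor\geq r_u/3$.
The blocking number is then at most
$$1+2^{6w/r_u}\leq1+g_u^{36/y}\leq1+\bigl(3Cy^af(w)\bigr)^{36/y}=O(f(w)).$$
\end{proof}

\section{Discussion and further research}

Theorem~\ref{t:gap} gives a way to improve on boosting without designing a new algorithm.
It is enough to compress the samples of one size to slightly less than its logarithm.
The proof also identifies the obstacle.
Whenever the vote of Subsection~\ref{s:vote} needs logarithmically many examples,
a random tournament can be planted in the sample.

We have not determined the width of the new gap.
The fastest sublogarithmic rates lie somewhere between
$\sqrt{\log m/\log\log m}$ and $\log m/\log\log m$.
Our counting argument needs a kernel whose density is at least an inverse power of $\log m$,
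and going further seems to require counting in much sparser structures.
Is every sublogarithmic rate at most $(\log m)^{1/2+o(1)}$?

A second question concerns the leading constant without lists.
Theorem~\ref{t:tri} shows that $k_\hh(m)/\log m$ either tends to $0$ or has lower limit at least $1$.
We do not know whether it always converges, or which values above $1$ occur.
The proof of Lemma~\ref{l:second} does not extend to votes,
because conditioning on an arc in the opposite direction may change the probability of an error.

Finally, our results concern the dependence on the sample size.
They do not bear on whether binary classes can be compressed to size linear in the VC dimension;
see~\cite{Cai} for recent progress on that problem.

\appendix

\section{Proof of Lemma~\ref{l:erdos}}\label{app:erdos}

Take $q$ parts of size $n'=\lfloor n/q\rfloor$,
and orient the pairs inside each part independently at random.
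The assumption says that
$$1\leq2^{c/q}\leq\frac{n}{16q^2\log^2n}.$$
Fix $U$ with $|U|\leq c$. Some part contains $u\leq c/q$ vertices of $U$.
Each of its other $n'-u$ vertices is a common parent of $U$ independently with probability $2^{-u}$.
Also $n'-u\geq n/q-1-\log n\geq7n/(8q)$. Hence
$$\E\bigl[(4/5)^{|P(U)|}\bigr]\leq(1-2^{-u}/5)^{n'-u}\leq\exp(-2.8\,q\log^2n).$$
On the other hand,
$$\sum_{|U|\leq c}2^{c+1-|U|}\leq2(n+2)^c\leq2\exp(q\log^2n),$$
because $c\leq q\log n$ and $n\geq16$.
So the sum in the lemma has expectation at most $1/2$. \qed

\section{A quasirandom kernel}\label{app:kernel}

This section extracts from an evasive system a weighted digraph with three properties:
it is dense, it is quasirandom, and common parents in it evade the rules.

Let $(\Xi,\nu)$ be a finite probability space.
In all expectations below, the variables $\xi,\xi',\xi_1,\xi_2,\ldots$ are independent with law $\nu$.
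Call $f:\Xi^2\to[0,1]$ \emph{simple} if
$f(\xi,\xi')=\E_\omega[g_\omega(\xi)g'_\omega(\xi')]$
for a random pair of functions $g_\omega,g'_\omega:\Xi\to[0,1]$.
Information is measured in bits.
We use Pinsker's inequality in the form $\mathrm{TV}\leq\sqrt{\mathrm{KL}/2}$.

\begin{lemma}\label{l:kernel}
Consider a $(j,\theta)$-evasive $c$-system on a set $S$ of size at most $m$,
where $j\geq\max\{16,(c+1)^2\}$. Put
$$\ell=\frac{\log m}{j-2\sqrt j}.$$
There are a finite probability space $(\Xi,\nu)$, a map $z:\Xi\to S$,
and a function $K:\Xi^2\to[0,\infty)$ with $\E[K]=1$, such that:
\begin{enumerate}
\item[(a)] $\E[K\log K]\leq\ell$.
\item[(b)] For every simple $f$ and every $D$-Lipschitz $\psi:[0,1]\to\mathbb{R}$,
$$\bigl|\E[(K-1)\,\psi(f)]\bigr|\leq4Dj^{-1/4}.$$
\item[(c)] For every rule $R$ of arity $u$, the function
$$\vartheta_R(\xi_1,\ldots,\xi_u)=
\E_\xi\Bigl[\one\bigl[z(\xi)\in R(z(\xi_1),\ldots,z(\xi_u))\bigr]\prod_{i=1}^uK(\xi,\xi_i)\Bigr]$$
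satisfies $\E[\max\{\vartheta_R-\theta,0\}]\leq c\sqrt\ell\,j^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A fixed point.}
Given a distribution $\mu$ on $S$, draw $Z_1,\ldots,Z_j$ independently from $\mu$,
and then draw $Z_0$ from $p_{\{Z_1,\ldots,Z_j\}}$.
The law of $Z_0$ is a continuous function of $\mu$.
By Brouwer's theorem we may choose $\mu$ so that $Z_0$ also has law $\mu$.
The joint law is invariant under permutations of $Z_1,\ldots,Z_j$.

\medskip\noindent\emph{Conditioning.}
For $0\leq t<j$ let
$$a_t=I(Z_0,Z_1,\ldots,Z_t\,;\,Z_{t+1}).$$
By symmetry, $a_t=I(Z_0,\ldots,Z_t;Z_{t+2})\leq a_{t+1}$.
Since $Z_1,\ldots,Z_j$ are independent, $a_t=I(Z_0;Z_{t+1}\mid Z_1,\ldots,Z_t)$.
The chain rule gives
$$\sum_{t<j}a_t=I(Z_0;Z_1,\ldots,Z_j)\leq\log m .$$
Therefore $a_t\leq\log m/(j-t)\leq\ell$ for all $t\leq2\sqrt j$.
Let $s=\lceil\sqrt j\rceil$, and note that $s+c\leq2\sqrt j\leq j/2$.
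By telescoping, $\sum_{t<s}(a_{t+c}-a_t)\leq c\ell$. So we can fix $t<s$ with
\begin{equation}\label{e:plateau}
a_{t+c}-a_t\leq c\ell/\sqrt j .
\end{equation}
Let $Y=(Z_0,\ldots,Z_t)$. Let $\nu$ be the law of $Y$ and $\Xi$ its support,
and let $z(\xi)$ be the first coordinate of $\xi$. Thus $z(\xi)$ has law $\mu$. Define
$$K(\xi,\xi')=\frac{\Pr[Z_{t+1}=z(\xi')\mid Y=\xi]}{\mu(z(\xi'))}.$$
Using fresh randomness, draw $Y'$ from $\nu$ conditioned on $z(Y')=Z_{t+1}$.
Then $Y'$ has law $\nu$, and $K$ is the density of $(Y,Y')$ with respect to $\nu\times\nu$.
In particular $\E[K]=1$ and $\E[K\log K]=a_t\leq\ell$. This proves (a).

\medskip\noindent\emph{Proof of (b).}
Let $\phi:\Xi\to\{0,1\}^s$ be any map. Since $Z_{t+1},\ldots,Z_j$ are independent,
$$\sum_{i>t}I(\phi(Y);Z_i)\leq I(\phi(Y);Z_{t+1},\ldots,Z_j)\leq s .$$
The summands are equal by symmetry, so $I(\phi(Y);Y')\leq I(\phi(Y);Z_{t+1})\leq2s/j$.
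By Pinsker's inequality, every function $F$ with values in an interval of length $D$ satisfies
\begin{equation}\label{e:oneway}
\bigl|\E[(K(\xi,\xi')-1)\,F(\phi(\xi),\xi')]\bigr|\leq D\sqrt{s/j}\leq\sqrt2\,Dj^{-1/4}.
\end{equation}

Now let $f=\E_\omega[g_\omega g'_\omega]$ be simple.
By comparing $g_\omega$ with a uniformly random threshold, we may assume that it takes values in $\{0,1\}$.
Draw $\omega_1,\ldots,\omega_s$ independently, and put
$$\hat f(\xi,\xi')=\frac1s\sum_{i=1}^sg_{\omega_i}(\xi)\,g'_{\omega_i}(\xi').$$
For each pair $(\xi,\xi')$, the expected value of $|\hat f-f|$ is at most $1/\sqrt s\leq j^{-1/4}$.
Since $\E|K-1|\leq2$, for some choice of the $\omega_i$ we have
$$\bigl|\E[(K-1)(\psi(f)-\psi(\hat f))]\bigr|\leq2Dj^{-1/4}.$$
The function $\psi(\hat f)$ depends on $\xi$ only through the $s$ bits $g_{\omega_i}(\xi)$,
so~\eqref{e:oneway} applies to it. This proves (b).

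\medskip\noindent\emph{Proof of (c).}
Let $Q$ be the law of $(Y,Z_{t+1},\ldots,Z_{t+u})$.
Let $Q'$ be the law in which the last $u$ coordinates are instead drawn independently,
each from the conditional law of $Z_{t+1}$ given $Y$.
By the chain rule and~\eqref{e:plateau},
$$\mathrm{KL}(Q\,\|\,Q')=\sum_{i<u}I(Z_{t+i+1};Z_{t+1},\ldots,Z_{t+i}\mid Y)
=\sum_{i<u}(a_{t+i}-a_t)\leq\frac{c^2\ell}{\sqrt j}.$$
So $\mathrm{TV}(Q,Q')\leq c\sqrt\ell\,j^{-1/4}$.

The function $\vartheta_R$ depends only on $w=(z(\xi_1),\ldots,z(\xi_u))$, which has law $\mu^u$.
Let $\mathcal{A}_w$ be the event that $(Z_{t+1},\ldots,Z_{t+u})=w$ and $Z_0\in R(w)$.
Then $Q'(\mathcal{A}_w)=\mu^u(w)\,\vartheta_R(w)$.
By conditioning on $Z_1,\ldots,Z_j$ and using evasiveness, $Q(\mathcal{A}_w)\leq\mu^u(w)\,\theta$.
These events are disjoint.
Summing over the $w$ with $\vartheta_R(w)>\theta$ gives
$\E[\max\{\vartheta_R-\theta,0\}]\leq\mathrm{TV}(Q,Q')$.
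\end{proof}

\section{Counting oriented graphs}\label{app:count}

Let $K$ be as in Lemma~\ref{l:kernel}. Since $x\log x\geq-1$, item (a) gives
\begin{equation}\label{e:tail}
\E\bigl[K\,\one[K>2^{(\ell+1)/\eta}]\bigr]\leq\eta\qquad\text{for every }\eta>0 .
\end{equation}
Given $\eta>0$ and an integer $N$, put
$$B=2^{(\ell+1)/\eta},\qquad K_0=K\,\one[K\leq B],\qquad\zeta=B^{N^2}j^{-1/4}.$$
For an oriented graph $G$, let $W_G=\prod_{a\to b}K_0(\xi_a,\xi_b)$.

\begin{lemma}[Deleting an arc]\label{l:delete}
Let $F$ be a product of nonnegative functions of $\xi_1,\xi_2,\ldots$,
none of which depends on both $\xi_a$ and $\xi_b$.
Assume that the product of their maxima is at most $B^{N^2}$.
Then $B^{-N^2}\,\E[F\mid\xi_a,\xi_b]$ is simple, and
$$\E[K_0(\xi_a,\xi_b)\,F]\leq\E[F]+4\zeta .$$
In particular, $\E[W_G]\leq1+4N^2\zeta$ for every oriented graph $G$ with at most $N^2$ arcs.
\end{lemma}

\begin{proof}
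Once the other variables are fixed, $F$ is a function of $\xi_a$ times a function of $\xi_b$.
This gives the first claim.
The inequality follows from $K_0\leq K$ and Lemma~\ref{l:kernel}(b) with $\psi(x)=B^{N^2}x$.
For the last claim, delete the arcs one at a time.
\end{proof}

\begin{lemma}[Every oriented graph appears]\label{l:count}
For every $N$ and $\delta>0$ there is $\eta=\eta(N,\delta)>0$ with the following property.
If $\zeta\leq\eta$, then $\E[W_G]\geq1-\delta$ for every oriented graph $G$ on at most $N$ vertices.
\end{lemma}

\begin{proof}
Put $\delta_0=0$ and $\delta_{e}=5\eta+\sqrt{2\delta_{e-1}+4N^2\eta}$.
For each fixed $e$ we have $\delta_e\to0$ as $\eta\to0$.
So it suffices to show, by induction, that $\E[W_G]\geq1-\delta_e$ when $G$ has $e$ arcs.

Let $G^-$ be $G$ with one arc $a\to b$ removed, and let $f=\E[W_{G^-}\mid\xi_a,\xi_b]$.
Then $\E[f]\geq1-\delta_{e-1}$.
Also $\E[f^2]=\E[W_{G'}]$, where $G'$ consists of two copies of $G^-$ glued at $a$ and $b$.
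The vertices $a$ and $b$ are not adjacent in $G^-$, so $G'$ is an oriented graph with at most $N^2$ arcs.
By Lemma~\ref{l:delete},
$$\E[(f-1)^2]\leq2\delta_{e-1}+4N^2\eta .$$
Let $\tilde f=\min\{f,1\}$.
By~\eqref{e:tail}, and by Lemma~\ref{l:kernel}(b) with $\psi(x)=\min\{B^{N^2}x,1\}$,
$$\E[W_G]=\E[K_0f]\geq\E[K\tilde f]-\eta\geq\E[\tilde f]-5\eta
\geq1-\E|f-1|-5\eta\geq1-\delta_e .$$
\end{proof}

\section{Proof of Lemma~\ref{l:first}}\label{app:first}

Let $G$ be the tournament on $[n]$ given by Lemma~\ref{l:erdos} with $q=1$.
Put $N=n$, $\eta=\eta(n,1/4)$ and $A=16n^2/\eta$.
Apply Lemma~\ref{l:kernel} with $\theta=3/4$. For large $m$,
$$\ell\leq\frac{2\log m}{j}\leq\frac{2\log\log m}{A},
\qquad\text{and so}\qquad B^{n^2}\leq2^{n^2/\eta}(\log m)^{1/8}.$$
Since $j^{-1/4}=(\log m)^{-1/4+o(1)}$, both $\zeta$ and $\sqrt\ell\,\zeta$ tend to $0$.
Here and below, $o(1)$ refers to $m\to\infty$ and is uniform over all systems.
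By Lemma~\ref{l:count}, $\E[W_G]\geq3/4$ for large $m$.

Write $z_v=z(\xi_v)$. For $U\subseteq[n]$ and a rule $R$ of arity $|U|$, let
$$F_{U,R}=\prod_{v\in P(U)}\one[z_v\in R(z_U)].$$
Suppose that no sequence of length $n$ refutes the system.
Then $\sum_{U,R}F_{U,R}\geq1$ everywhere, so
\begin{equation}\label{e:cover}
\frac34\leq\sum_{U,R}\E[W_G\,F_{U,R}].
\end{equation}

Fix $U$ and $R$. Consider an arc that does not lie inside $U$ and does not go from $P(U)$ to $U$.
Its two ends do not both lie in any set $U\cup\{v\}$ with $v\in P(U)$.
So Lemma~\ref{l:delete} lets us delete all such arcs, at a total cost of at most $4n^2\zeta$.
Now fix $\xi_U$. Each $\xi_v$ with $v\in P(U)$ can be integrated separately.
Each gives the same factor $\vartheta'$, which is defined like $\vartheta_R(\xi_U)$
with $K_0$ in place of $K$. Thus
$$\E[W_G\,F_{U,R}]\leq\E\bigl[W_{G[U]}\,(\vartheta')^{|P(U)|}\bigr]+4n^2\zeta .$$
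The integrand on the right is at most $B^{n^2}$.
Since $\vartheta'\leq\vartheta_R$, Lemma~\ref{l:kernel}(c) and Markov's inequality give
$\Pr[\vartheta'>4/5]\leq20c\sqrt\ell\,j^{-1/4}$. Therefore
$$\E[W_G\,F_{U,R}]\leq(4/5)^{|P(U)|}(1+4n^2\zeta)+20c\sqrt\ell\,\zeta+4n^2\zeta
=(4/5)^{|P(U)|}+o(1).$$
There are at most $2^{c+1-|U|}$ rules of arity $|U|$.
By the choice of $G$, the right side of~\eqref{e:cover} is at most $1/2+o(1)$.
This is a contradiction for large $m$. \qed

\section{Proof of Lemma~\ref{l:second}}\label{app:second}

Fix a $(\tau+1)$-tournament $G$ on at most $n$ vertices with $\bl(G)>c$.
Under the first assumption it is given by Lemma~\ref{l:erdos}.
Under the second, take $\tau+1$ parts of size one.
Apply Lemma~\ref{l:kernel} with $\theta=0$.
Since $\ell\to1/(\tau+\eps)$, there is $\kappa=\kappa(\tau,\eps)>0$
such that $\ell\leq1/\tau-4\kappa$ for large $m$. In particular $\ell\leq1$.
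Below, a \emph{constant} is a positive number that depends only on $n$, $\tau$ and $\eps$.

We show that there are constants $\gamma,\sigma\leq1$ such that, for large $m$,
\begin{equation}\label{e:copy}
\Pr\bigl[K(\xi_a,\xi_b)\geq\gamma\text{ for every arc }a\to b\text{ of }G\bigr]\geq\sigma .
\end{equation}
This suffices. Indeed, write $z_v=z(\xi_v)$.
For a vertex set $U$, a rule $R$ of arity $|U|$ and a vertex $v\in P(U)$,
Lemma~\ref{l:kernel}(c) gives
$$\Pr\bigl[z_v\in R(z_U),\text{ and }K(\xi_v,\xi_u)\geq\gamma\text{ for all }u\in U\bigr]
\leq\gamma^{-c}\,\E[\vartheta_R]=o(1).$$
So some outcome lies in the event of~\eqref{e:copy} and in none of these boundedly many events.
Every $U$ of size at most $c$ has a common parent, so this outcome gives a refuting sequence.

We prove~\eqref{e:copy} in three steps.

\paragraph{Many pairs are joined in both directions.}
Put $\gamma_0=\kappa^2/2$. Call a pair $(\xi,\xi')$ \emph{mutual} if both
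$p=K(\xi,\xi')$ and $p'=K(\xi',\xi)$ are at least $\gamma_0$.
Let $J$ be the indicator of the pairs that are not mutual, and let $\bar K=(p+p')/2$.
Let $h$ be the binary entropy of $p/(p+p')$, with $h=0$ if $p+p'=0$. Then
$$\tfrac12(p\log p+p'\log p')=\bar K\log\bar K+\bar K(1-h).$$
By Jensen's inequality, $\E[\bar K\log\bar K]\geq0$.
So Lemma~\ref{l:kernel}(a) gives $\E[\bar K(1-h)J]\leq\ell$.
The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$, so $\bar Kh\leq\sqrt{pp'}$.
When $J=1$ this is at most $\sqrt{2\gamma_0\bar K}=\kappa\sqrt{\bar K}$.
Since $J$ is symmetric and $\E[\sqrt{\bar K}]\leq1$, we get
\begin{equation}\label{e:mutual}
\E[KJ]=\E[\bar KJ]\leq\ell+\kappa\leq1/\tau-3\kappa .
\end{equation}

\paragraph{The arcs between the parts.}
By the Erd\H{o}s--Stone theorem~\cite{ES}, there is a constant $N$ with the following property.
Every graph on $N$ vertices with at least $(1-1/\tau+\kappa)\binom N2$ edges
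contains a complete $(\tau+1)$-partite graph with parts of size $n$.
Use the notation of Appendix~\ref{app:count} with this $N$ and with $\eta=\eta(N,\kappa/2)$.
Then $B\leq2^{2/\eta}$ and $\zeta=o(1)$.

Fix any tournament $\Gamma$ on $[N]$. By Lemma~\ref{l:count}, $\E[W_\Gamma]\geq1-\kappa/2$.
Let $\Phi$ be the fraction of the pairs $a<b$ for which $(\xi_a,\xi_b)$ is not mutual.
For each pair we delete all the other arcs by Lemma~\ref{l:delete}, and then use~\eqref{e:mutual}.
This gives $\E[W_\Gamma\Phi]\leq1/\tau-3\kappa+o(1)$. By Markov's inequality,
$$\E\bigl[W_\Gamma\,\one[\Phi>1/\tau-\kappa]\bigr]
\leq\frac{1/\tau-3\kappa+o(1)}{1/\tau-\kappa}\leq1-2\kappa+o(1).$$
Since $W_\Gamma\leq B^{N^2}$, it follows that $\Pr[\Phi\leq1/\tau-\kappa]\geq\kappa B^{-N^2}$ for large $m$.
On this event the mutual pairs contain a complete $(\tau+1)$-partite graph with parts of size $n$.
By symmetry, any fixed placement of that graph consists of mutual pairs
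with probability at least $\kappa B^{-N^2}/N!$.
This proves~\eqref{e:copy} for the arcs of $G$ that join different parts.

\paragraph{The arcs inside the parts.}
We add the remaining arcs one at a time.
Let $\mathcal{A}$ be the event in~\eqref{e:copy} for the arcs treated so far,
with constants $\gamma$ and $\sigma$, and let $a\to b$ be the next arc.
Each part is a tournament, so no earlier arc joins $a$ and $b$.
Hence $f=\Pr[\mathcal{A}\mid\xi_a,\xi_b]$ is simple.
By Lemma~\ref{l:kernel}(b), $\E[Kf]\geq3\sigma/4$ for large $m$.
The pairs with $K<\sigma/4$ contribute at most $\sigma/4$ to this expectation.
By~\eqref{e:tail}, so do the pairs with $K>2^{8/\sigma}$. Therefore
$$\Pr\bigl[\mathcal{A}\text{ and }K(\xi_a,\xi_b)\geq\sigma/4\bigr]\geq\frac\sigma4\,2^{-8/\sigma}.$$
So the arc can be added at the price of smaller constants.
After at most $n^2$ steps we obtain~\eqref{e:copy}. \qed

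\end{document}
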